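# Between PROPm and PROPx: Linearly Many Witnesses When No Good Exceeds the Proportional Share

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the allocation of indivisible goods to $n$ agents with additive valuations. Call another agent a *witness* for agent $i$ if $i$ would reach her proportional share after receiving any single good from that agent's bundle. PROPm asks for one witness per agent and is always achievable. PROPx asks for every other agent to be a witness and is not.

We prove that if no agent values a good above her proportional share, then some allocation gives every agent at least $cn$ witnesses, where $c>0$ is a very small absolute constant. For arbitrary additive instances, the same holds with respect to the truncated proportional share. When the goods are sufficiently small relative to the share and $n$ is sufficiently large, we determine the optimal fraction: $(1/e-\varepsilon)n$ witnesses can always be guaranteed, and $(1/e+\varepsilon)n$ cannot. Both positive results come with randomized polynomial-time algorithms.

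## 1 Introduction

A basic task in fair division is to distribute a set $M$ of indivisible goods among $n$ agents, where each agent $i$ values a bundle $S$ at $v_i(S)=\sum_{g\in S}v_i(g)$. The oldest fairness requirement for this task is *proportionality*, which gives each agent at least $v_i(M)/n$. Indivisibility can make this impossible, so the literature allows an agent to fall short by the value of one good that she did not receive.

The strength of such a guarantee depends on who chooses that good. Under PROP1 it is the best good held by anyone else [8]. Under PROPx the guarantee must hold for every good held by anyone else, and this cannot always be achieved [1, 15]. Baklanov *et al.* [4] proposed the intermediate notion PROPm, in which the guarantee must hold for every good of *one* other agent. We call such an agent a witness. The same authors later proved that PROPm allocations always exist [5].

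This leaves a wide gap. In a population of a million agents, PROPm lets an agent pass the PROPx test against a single bundle and fail it against all the others. How many witnesses can be guaranteed?

If one good carries nearly all of the value, the answer is one. Such goods are removed by a preprocessing step in [4, 5], and the main argument there concerns instances in which no good exceeds a proportional share. We show that on these instances the answer is a constant fraction of the population. For small goods and many agents, we show that this fraction is $1/e$.

## 2 Related Work

Conitzer *et al.* [8] introduced PROP1. Moulin [15] and Aziz *et al.* [1] gave instances with no PROPx allocation. PROPm was shown to be achievable for five agents in [4], and for any number of agents, in polynomial time, in [5]. The first of these papers also uses an instance with one very valuable good to rule out relaxations based on the mean or the median good.

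The closest later result is due to Kobayashi and Mahara [12]. They show that PROPavg allocations exist and can be computed in polynomial time. In such an allocation, an agent's shortfall is at most the average, over the other bundles, of her least valued good in each. Garg and Sharma [11] map the implications among these notions, and Li *et al.* [13] study PROPm and PROPavg for graph orientations.

An average can be carried by a single bundle, so PROPavg does not provide a second witness. Neither does EFx. For example, take $n\ge 9$ identical agents with proportional share 1. Give one agent two goods of value $0.9$, and split the remaining value equally among the others in tiny goods. This allocation is EFx and PROPavg, yet each of the other agents has only one witness.

We use several known ideas. Our rounding lemma is the slot construction of Shmoys and Tardos [16]; see also Budish *et al.* [7]. The reduction to a common ranking of the goods is due to Bouveret and Lemaître [6]. Filling bundles in sorted order, so that a shortfall is bounded by the goods in other bundles, is also what the divider does in [5]. The fact that disagreement creates a surplus over proportionality goes back to Dubins and Spanier [9], and Gagushin *et al.* [10] exploit dissimilar preferences for indivisible goods. The constant $1/e$ also arises for the quantile shares of Babichenko *et al.* [3], which are a different benchmark.

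## 3 Our Results

Our first result (Theorem 9) is that there is an absolute constant $c>0$ with the following property. Whenever no agent values a good above her proportional share, some allocation gives every agent at least $cn$ witnesses. The bound does not depend on the number of goods and is optimal up to the value of $c$. The constant that our proof gives is extremely small, so the improvement over PROPm is asymptotic in $n$. For arbitrary additive instances, the same guarantee holds for the truncated proportional share, and hence for the maximin share (Corollary 10).

Our second result is a sharp threshold. For every $\varepsilon>0$, if each good is worth at most a sufficiently small constant fraction of the share and $n$ is sufficiently large, then $(1/e-\varepsilon)n$ witnesses can be guaranteed (Theorem 11). However small that constant fraction is, $(1/e+\varepsilon)n$ witnesses cannot be guaranteed (Theorem 12). In this regime, therefore, the maximum in "maximin good" can be lowered to just above the upper $1/e$ quantile, but not to the median.

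The main obstacle is that one worthless good disqualifies a whole bundle as a witness, and agents may disagree about which goods are worthless. We turn this disagreement into gains from trade, and use the gains to compensate the agents who lose witnesses. The disagreement can be arbitrarily small, so every loss in the construction must be bounded by a small multiple of it.

## 4 Preliminaries

There is a set $N$ of $n\ge2$ agents with nonnegative additive valuations. We normalize $v_i(M)=n$, so **the proportional share is 1**. An instance is **$\theta$-bounded** if $v_i(g)\le\theta$ for all $i$ and $g$. The standing assumption of [5] is that the instance is 1-bounded.

Let $m_i(S)=\min_{g\in S}v_i(g)$, with $m_i(\emptyset)=0$. An allocation $X$ is a partition of all the goods among the agents. An agent $j\ne i$ is a **witness** for $i$ if
$$v_i(X_i)+m_i(X_j)\ge1 .$$
The allocation is **$k$-PROPm** if every agent has at least $k$ witnesses. Thus 1-PROPm is PROPm, and $(n-1)$-PROPm is PROPx when all bundles are nonempty.

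For functions $f,x$ on $M$, write $f(S)=\sum_{g\in S}f(g)$ and $f\cdot x=\sum_g f(g)x(g)$. "With high probability" means with failure probability exponentially small in $n$. We use Chernoff bounds and McDiarmid's inequality [14]. The latter says that if changing the $t$-th of several independent variables changes a function by at most $c_t$, then the function deviates from its mean by $x$ or more with probability at most $2\exp(-2x^2/\sum_t c_t^2)$.

### 4.1 Rounding

**Lemma 1.** *Let $x_j\in[0,1]^M$ be fractional bundles with $\sum_jx_j(g)\le1$ for all $g$, and let $h\ge0$ be a cost function on $M$. There are disjoint bundles $X_j$ with $\sum_jh(X_j)\le\sum_j h\cdot x_j$ and*
$$v_j(X_j)\ge v_j\cdot x_j-\max\{v_j(g):x_j(g)>0\}.$$

*Proof.* Sort the support of $x_j$ by non-increasing value to $j$, and cut $x_j$ into consecutive slots of size one, the last of which may be incomplete. The complete slots are fractionally matched to goods. By integrality of bipartite matching, they have an integral matching on the same edges with no greater cost. The good matched to a slot is worth at least the contents of the next slot. Hence $j$ loses at most the value of her first slot. ∎

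For a single agent, the loss can be confined to her small goods.

**Lemma 2.** *Let $v,h,z$ be nonnegative functions on $M$, and let $a\ge0$. Put $u=v\cdot z$, and let $s>0$ be the contribution to $u$ of the goods with $v(g)\le a$. Suppose that $z(g)\le s/(2u)$ for all $g$, and that either $\max_g v(g)\le s$ or $\max_g v(g)\le u\le 2s$. Then some bundle $B$ has $v(B)\ge u-a$ and $h(B)\le h\cdot z$.*

*Proof.* Let $G=\{g:v(g)>a\}$ and $\pi=\frac1s\sum_{g\notin G}h(g)z(g)$. Give each $g\in G$ size $v(g)$ and profit $\pi v(g)-h(g)$. If $\Gamma$ is the profit of $z|_G$, then $h\cdot z=\pi u-\Gamma$.

We first find $Y\subseteq G$ with size at most $u$ and profit at least $\Gamma$. A fractional knapsack problem has an optimum that uses only items of positive profit, at most one of them fractionally. In the first case of the lemma, take the optimum for capacity $u-s$ and round it up. In the second case, $2z|_G$ is feasible for capacity $u$. So either the integral part of that optimum, or its fractional item taken whole, has profit at least $\Gamma$.

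Outside $G$, the vector $\frac{u-v(Y)}{s}z$ has entries at most 1, value $u-v(Y)$ and cost $\pi(u-v(Y))$. Round it by Lemma 1 and add $Y$. The result has value at least $u-a$ and cost at most $\pi u-\Gamma$. ∎

### 4.2 Dispersed and concentrated instances

Let $\operatorname{dist}(v,v')=\frac1n\sum_g|v(g)-v'(g)|$. Fix constants $0<\sigma\le10^{-7}$ and $0<\delta\le10^{-5}\sigma^2$. An instance is **dispersed** if $\frac1n\sum_j\operatorname{dist}(v_i,v_j)\ge\delta$ for every agent $i$.

Otherwise it is **concentrated**, and we fix an agent $i_0$ who violates this inequality. The agents within distance $\sigma/2$ of $i_0$ are **typical** and form the set $N_0$. The others are **outliers**. Define
$$p=\frac1{|N_0|}\sum_{j\in N_0}v_j,\qquad d_j=|v_j-p|,\qquad \sigma_j=\frac{d_j(M)}n,$$
$$d=\frac1n\sum_{j\in N_0}d_j,\qquad \Phi=d(M)=\sum_{j\in N_0}\sigma_j .$$
We call $p(g)$ the **price** of $g$. The number $\Phi$ measures the total disagreement among the typical agents.

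**Observation 3.** *In a concentrated instance:*

1. *There are at most $2\delta n/\sigma$ outliers, and $\Phi\le2\delta n$.*
2. *Typical agents have $\sigma_j\le\sigma$, and outliers have $\sigma_j\ge\sigma/3$.*
3. *The positive and negative parts of $v_j-p$ each sum to $n\sigma_j/2$.*
4. *For $\eta>0$, at most $n/\eta$ goods have $d_j(g)>\eta\sigma_j$. We call these goods **deviant** for $j$.*

The first two items follow from Markov's inequality, the triangle inequality and $\operatorname{dist}(v_{i_0},p)\le\delta$. The third holds because $v_j(M)=p(M)=n$. The fourth is Markov's inequality.

## 5 The $k$-PROPm Algorithm

The algorithm first tests whether the instance is dispersed. If it is, a fractional allocation gives everyone a constant surplus, which easily pays for a few witness bundles (Subsection 6.1).

A concentrated instance is handled in four stages. Each agent $j$ is assigned a *tolerance* $a_j$, such that the goods she values above $a_j$ have small total price. We treat a price of 1 per agent as a budget, and measure savings and overspending against $\Phi$.

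### Stage 1: the outliers are served

An outlier's values differ substantially from the prices. She can therefore be served within her budget (Lemma 5).

### Stage 2: the witness bundles are built

A small constant fraction of the typical agents receive bundles that are never changed again. For every agent $j$, linearly many of these bundles contain only goods worth almost $a_j$ or more to her. This stage overspends by a small multiple of $\Phi$ (Lemma 6).

### Stage 3: the traders create savings

For a constant $\mu\in(0,1]$, let $\kappa=\mu/1000$. The set $I$ of **traders** consists of the $\lceil\kappa n\rceil$ typical agents with the largest $\sigma_j$. Each trader favors the goods that she values above their price. Together they save a constant multiple of $\Phi$ (Lemma 7). We write $D=\frac1n\sum_{w\in I}d_w$, so that $D\le d$.

### Stage 4: the remaining agents are served

The remaining agents divide the remaining goods. They use their less valuable goods to pass the savings to one another, so that each loses only her tolerance to rounding (Lemma 8).

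## 6 Correctness of the Algorithm

In Lemmas 4–8, the instance is 1-bounded and $n$ is sufficiently large in terms of the constants. In Lemmas 5–8, it is also concentrated.

### 6.1 Dispersed instances

**Lemma 4.** *There is $c=c(\delta)>0$ such that every dispersed instance has a $\lceil cn\rceil$-PROPm allocation. If the instance is $(\delta/4)$-bounded, it has a proportional allocation.*

*Proof.* For $i<j$, let $S=\{g:v_i(g)>v_j(g)\}$ and define
$$\varphi_{ij}=-\varphi_{ji}=\mathbf 1_S-\frac{v_i(S)+v_j(S)}{2n}.$$
Then $|\varphi_{ij}|\le1$ and $v_i\cdot\varphi_{ij}=v_j\cdot\varphi_{ji}=\frac n4\operatorname{dist}(v_i,v_j)$. The vectors $z_i=\frac1n\big(1+\frac1n\sum_{j\ne i}\varphi_{ij}\big)$ form a fractional allocation with $z_i\le2/n$ and $v_i\cdot z_i\ge1+b$, where $b=\delta/4$. Lemma 1 now gives the second claim.

For the first claim, set
$$\epsilon=\frac b{20},\quad t=\lceil\epsilon n\rceil,\quad s=\lceil4/b\rceil,\quad r=\lceil s/\epsilon\rceil,\quad \pi=\Big(\frac{\epsilon}{4r}\Big)^{s+1},\quad c=\frac{\pi\epsilon}{4s}.$$
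Let $H_j$ consist of $j$'s $t$ best goods, and let $a_j=m_j(H_j)$. Call $j$ *coarse* if $a_j>b/4$. A coarse agent values any $s$ goods of $H_j$ above 1.

We allocate bundles of $s$ goods in rounds. Let $T$ be the set of goods allocated so far; we maintain $|T|\le t/2$. Let $J$ consist of the coarse agents $j$ who have no bundle and for whom fewer than $cn$ allocated bundles lie inside $H_j$. We stop once the agents of $J$ can reserve disjoint $r$-element subsets of their sets $H_j\setminus T$.

If they cannot, Hall's theorem gives a nonempty $J'\subseteq J$ such that $U=\bigcup_{j\in J'}(H_j\setminus T)$ has fewer than $r|J'|$ goods. Then $|J'|\ge t/(2r)$ and $|U|\le rn$. For each $j\in J'$, a random $s$-subset of $U$ lies in $H_j$ with probability at least $(\epsilon/(4r))^s$. So some $s$-subset lies in $H_j$ for at least $\pi n$ agents of $J'$. We give it to one of them.

An agent is counted among these $\pi n$ agents in at most $cn+1$ rounds. Hence there are at most $(cn+1)/\pi$ rounds, which preserves $|T|\le t/2$.

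After stopping, give each unserved agent $j$ the vector $(1-\epsilon)z_j$ restricted to $M\setminus(T\cup H_j)$. Its value is at least $(1-\epsilon)(1+b-3t/n)\ge1+b/4$. Each agent of $J$ also gets an $\epsilon$ fraction of each of her reserved goods, which raises her value to at least 2. Apply Lemma 1, and give any leftover goods to an agent who was not served in the rounds.

The agents served in the rounds, the agents of $J$ and the agents who are not coarse all receive at least 1. Every other agent $j$ receives at least $1-a_j$, and at least $cn$ other bundles lie inside $H_j$. ∎

### 6.2 Correctness of the four stages

Let $\zeta=\sigma/400$. By Observation 3, there are at most $\zeta n/10$ outliers. Given a tolerance $a_j$, write $G_j=\{g:v_j(g)>a_j\}$.

**Lemma 5.** *Suppose that $p(G_j)\le\zeta n$ for each outlier $j$. The outliers can be given disjoint bundles with $v_j(X_j)\ge\min\{1,\,1+\sigma_j/20-a_j\}$, whose union $T_0$ satisfies*
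$$p(T_0)+5d(T_0)\le n-|N_0|.\tag{1}$$

*Proof.* Let $\gamma=4\zeta=\sigma/100$. We define a fractional bundle $z_j$ for each outlier.

If $v_j(G_j)>\gamma n$, let $z_j$ equal $2/v_j(G_j)$ on $G_j$ and zero elsewhere. It has value 2 and price at most $1/2$.

Otherwise, let $y(g)=2$ if $v_j(g)>p(g)$, and $y(g)=1$ if not. Then $V=v_j\cdot y$ lies in $[n,2n]$, and $p\cdot y=V-n\sigma_j/2$. Set $y$ to zero on $G_j$, and scale it to a vector $z_j$ of value $1+\sigma_j/20$. Since $\sigma_j\ge\sigma/3$,
$$p\cdot z_j\le\Big(1+\frac{\sigma_j}{20}\Big)\frac{V-n\sigma_j/2}{V-2\gamma n}\le\Big(1+\frac{\sigma_j}{20}\Big)\Big(1-\frac{\sigma_j}5\Big)\le1-\frac{\sigma}{30}.$$

In both cases $z_j\le2/(\gamma n)$. So the vectors are jointly feasible, and $5d\cdot z_j\le20\delta/\gamma\le\sigma/30$. Apply Lemma 1 with $h=p+5d$. ∎

For the next lemma, fix $\sigma=10^{-7}$, $\eta=10^{-5}$ and $\mu=1$. For every agent $j$, set
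$$a_j=\min\{a\ge0:\ p(\{g:v_j(g)>a\})\le\zeta n\}.\tag{2}$$
Then $p(G_j)\le\zeta n$, while the goods with $v_j(g)\ge a_j$ have total price greater than $\zeta n$.

**Lemma 6.** *There is an absolute constant $c>0$ such that the following holds if $\delta$ is a sufficiently small absolute constant. There are a set $W\subseteq N_0\setminus I$ with $|W|\le n/1000$ and disjoint bundles $X_w\subseteq M\setminus T_0$, for $w\in W$, each of price at most 2, such that:*

1. *For every $j\in N$, at least $cn$ of these bundles $B$ have $m_j(B)\ge a_j-2\eta\sigma_j$.*
2. *Every agent of $W$ has at least $cn$ witnesses in $W$.*
3. *Their union $T_W$ satisfies $p(T_W)-|W|+5d(T_W)+2\sum_{w\in W}\sigma_w\le10^{-5}\Phi$.*

*Proof.* Set
$$\tau=\frac{\eta\zeta}{10},\quad q=\Big\lceil\frac{\zeta n}{100}\Big\rceil,\quad c_0=\frac{\zeta}{200}e^{-200/(\zeta\tau)},\quad L=\frac{32}{c_0},\quad \Delta=\frac{L\Phi}n .$$
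We require $\delta\le1/(2L)$, so that $\Delta\le1$.

*Bundles that serve the owners.* Take $q$ bins of price capacity $1+\Delta$. Go through $M\setminus T_0$ by non-increasing price, and put each good in any bin where it fits. Stop at the first good that fits nowhere, and call its price $p^*$.

We call these bins the *first family*. They are nonempty, their goods have price at least $p^*$, and their total prices lie in
$$(1+\Delta-p^*,\ 1+\Delta].\tag{3}$$
Let $M'$ be the set of goods still unused. These goods have price at most $p^*$, and $p(M\setminus M')\le\zeta n/4$.

*Bundles that serve everyone.* Let $U=\{g\in M':p(g)\ge\tau\}$, so that $|U|\le n/\tau$. Order $M'\setminus U$ by non-increasing price. Let $U'$ be its shortest prefix of price at least $\zeta n/5$, or all of it if there is no such prefix. Call a good *bad* for $j$ if $v_j(g)<a_j-2\eta\sigma_j$.

We claim that for every $j$, one of $U$ and $U'$ contains at most $n/\tau$ bad goods and has non-bad goods of total price at least $\zeta n/10$.

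The set $H=\{g\in M':v_j(g)\ge a_j\}$ has price at least $3\zeta n/4$. If $p(H\cap U)\ge\zeta n/10$, then $U$ works. Otherwise $p(H\setminus U)\ge\zeta n/2$. The deviant goods in $M'\setminus U$ have total price at most $\tau n/\eta=\zeta n/10$. So the goods of $M'\setminus U$ with $p(g)\ge a_j-\eta\sigma_j$ have total price at least $\zeta n/5$, and therefore include all of $U'$. It follows that every bad good of $U'$ is deviant, and $U'$ works.

Throw the goods of $U$ independently and uniformly into $q$ new bins, and do the same for $U'$ with $q$ further bins. Fix $j$, and consider the bins of the set that works for her. Give a bin score zero if it contains a bad good. Otherwise, if its price is $x$, give it score $\min\{1,\max\{0,x-2\}\}$.

A bin avoids all bad goods with probability at least $(1-1/q)^{n/\tau}\ge e^{-200/(\zeta\tau)}$. Independently, the price of its non-bad goods has mean at least 9 and variance at most the mean. By Chebyshev's inequality, this price is at least 3 with probability at least $3/4$. The expected total score is therefore at least $1.5c_0n$.

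Moving a bad good changes the total score by at most 1, and moving another good $g$ changes it by at most $p(g)$. The squares of these bounds sum to at most $n/\tau+n$. By McDiarmid's inequality and a union bound, with high probability every agent has $c_0n$ bins of price greater than 2 that contain no good bad for her.

From each new bin of price greater than 2, keep a minimal subset of price greater than $1+\Delta-p^*$. This subset is nonempty and its price lies in (3). Together with the first family, we now have at most $3q\le n$ bundles.

*Choosing the owners.* Discard each bundle $B$ with $d(B)>\Delta/8$. At most $8n/L=c_0n/4$ bundles are discarded.

Call $w\in N_0\setminus I$ *eligible* for a remaining bundle $B$ if $\sigma_w\le4\Phi/n$ and $d_w(B)\le\Delta/2$. By Markov's inequality, each remaining bundle has at least $n/3$ eligible agents. An eligible agent values it at $1+\Delta/2-p^*$ or more.

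An agent with $\sigma_w\le4\Phi/n$ has $d_w(B')>\Delta/2$ for at most $c_0n/4$ bundles $B'$. So at least $c_0n/2$ remaining bundles of the first family have $m_w(B')\ge p^*-\Delta/2$. Once she holds a bundle for which she is eligible, any other agent holding one of these is a witness for her.

Keep each remaining bundle independently with probability $\nu=10^{-6}/(L+4)$. With high probability at most $2\nu n$ are kept. Also with high probability, each of the at most $2n$ collections needed for items 1 and 2 retains $\nu c_0n/4$ bundles. Assign the kept bundles greedily to distinct eligible agents.

Items 1 and 2 then hold with $c=\nu c_0/5$. Each kept bundle contributes at most $\Delta+5\Delta/8+8\Phi/n\le(2L+8)\Phi/n$ to the left side of item 3, which proves that item. ∎

The last two stages are stated for general constants, because Section 7 uses them again.

**Lemma 7.** *Let $T'$ be a set of unavailable goods with $p(T')\le n/100$. For each trader $w$, fix a bonus $b_w\in[0,2\sigma_w]$ and a set $L_w\subseteq\{g:v_w(g)\le p(g)\}$ with $p(L_w)\le n/100$. Put $\ell_w=(p-v_w)(L_w)$. Suppose that her tolerance satisfies one of the following:*

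*(a) $v_w(G_w)\le n/20$;*

*(b) the instance is $\kappa$-bounded and $v_w(M\setminus(G_w\cup L_w\cup T'))\ge5\kappa n$.*

*Then the traders can be given disjoint bundles outside $T'$ with $v_w(X_w)\ge1+b_w-a_w$. Their union $T_I$ satisfies $p(T_I)\le2\kappa n$ and*
$$p(T_I)+2D(T_I)\le\sum_{w\in I}\Big(1+b_w-\frac{\ell_w}{(1+\mu)n}\Big)-\frac{\mu^2\Phi}{5000}+3d(T').\tag{4}$$

*Proof.* Let $\Phi_I=D(M)\ge\kappa\Phi$. We serve the traders one at a time, each with a bundle of price at most $1.1$. This gives $p(T_I)\le2\kappa n$.

When $w$ is served, let $T$ consist of $T'$ and the goods of the earlier traders. Put $y=0$ on $L_w\cup T$. Elsewhere put $y(g)=1+\mu$ if $v_w(g)>p(g)$, and $y(g)=1$ if not. Then $0.9n\le v_w\cdot y\le(1+\mu)n$. By Observation 3,
$$(v_w-p)\cdot y\ge\ell_w+\mu n\sigma_w/2-2d_w(T).$$
Scale $y$ to a vector $z$ of value $1+b_w$. The scaling factor lies between $1/((1+\mu)n)$ and $1.5/n$. Hence $z\le3/n$, and
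$$(p+5D)\cdot z\le1+b_w-\frac{\ell_w}{(1+\mu)n}-\frac{\mu\sigma_w}4+\frac{3d_w(T)}n+\frac{15\Phi_I}n\le1.1 .$$

Under (a), the goods of $G_w$ contribute at most $3/20$ to $v_w\cdot z$. Under (b), the earlier traders took value at most $3\kappa n$ from $w$, so the goods outside $G_w$ contribute at least $\kappa$. In either case Lemma 2, with $h=p+5D$, provides $X_w$.

Now sum the cost bounds. The terms $3d_w(T)/n$ total at most $3d(T')+3D(T_I)$. The terms $15\Phi_I/n$ total at most $30\kappa\Phi_I\le\mu\Phi_I/20$. The net saving is at least $\mu\Phi_I/5\ge\mu^2\Phi/5000$, which gives (4). ∎

**Lemma 8.** *Let $A\subseteq N_0$ have size $n_A\ge\beta n$, where $100\sigma\le\beta\le1$, and let $R$ be a set of goods. Suppose that each $j\in A$ has a bonus $b_j\in[0,2\sigma_j]$ and a tolerance with $v_j(G_j\cap R)\le n_A/20$. If*
$$\frac1{n_A}\sum_{j\in A}v_j(R)-\sum_{j\in A}(1+b_j)\ \ge\ \frac{36\sigma}{\beta^2}\,\Phi,\tag{5}$$
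*then $R$ can be allocated to $A$ so that $v_j(X_j)\ge1+b_j-a_j$ for all $j\in A$.*

*Proof.* Replace $R$ by positions $1,\dots,|R|$, where position $t$ is worth to $j$ her $t$-th highest value in $R$, denoted $\hat v_j(t)$. It suffices to allocate the positions [6]. Indeed, if the owners of the positions pick their best remaining goods in order, then the pick at step $t$ is worth at least $\hat v_j(t)$ to the agent $j$ who makes it.

Define $\hat p$ in the same way. By (5), $p(R)\ge0.99n_A$. Let $r$ be minimal with $\hat p([r])\ge n_A/10$. The sums of the $r$ largest entries satisfy $|\hat v_j([r])-\hat p([r])|\le n\sigma_j$, so
$$0.09n_A\le\hat v_j([r])\le0.12n_A .$$
Since $v_j(G_j\cap R)\le n_A/20$, it follows that $\hat v_j(r)\le a_j$.

Let $s=\lfloor n_A/2\rfloor$. Make the first $s$ positions of $[r]$ singletons, and deal the others cyclically into $s$ further bundles. A dealt position is worth at most the average of the $s$ positions before it. So a dealt bundle is worth at most $\hat v_j([r])/s\le1$. Allowing empty bundles, we obtain $n_A$ bundles, each worth at most 1 to every agent.

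Assign these bundles by a random cyclic shift, and let $Y_j$ be the bundle of $j$. Let $\rho_j=v_j(R)-\hat v_j([r])$. To reach $1+b_j$, agent $j$ needs the fraction
$$y_j=\frac{1+b_j-\hat v_j(Y_j)}{\rho_j}\ge0$$
of every later position. With $x_j=1+b_j-v_j(R)/n_A$, we have $\mathbb E\sum_jy_j=1+\sum_jx_j/\rho_j$. We show that $\sum_jx_j/\rho_j\le0$.

Let $\rho=p(R)-\hat p([r])\ge0.88n_A$. Since $|\rho_j-\rho|\le2n\sigma_j$, we have $|\rho/\rho_j-1|\le3\sigma/\beta$. Each $x_j$ is within $3\sigma_j/\beta$ of the common number $1-p(R)/n_A$. So, with $x=\sum_jx_j$, we have $\sum_j|x_j|\le|x|+6\Phi/\beta$. By (5), $x\le-36\sigma\Phi/\beta^2$, and therefore
$$\rho\sum_j\frac{x_j}{\rho_j}\le x+\frac{3\sigma}\beta\Big(|x|+\frac{6\Phi}\beta\Big)\le\frac x2+\frac{18\sigma\Phi}{\beta^2}\le0 .$$
Thus some shift has $\sum_jy_j\le1$. Rounding the later positions by Lemma 1 costs each agent at most $a_j$. Leftover positions are assigned arbitrarily. ∎

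### 6.3 All agents have linearly many witnesses

**Theorem 9.** *There is an absolute constant $c>0$ such that every 1-bounded instance has a $\lceil cn\rceil$-PROPm allocation.*

*Proof.* Fix the constants as in Lemma 6. By decreasing $c$, we may assume that $\lceil cn\rceil=1$ whenever $n$ is too small for the lemmas. For such $n$, a PROPm allocation exists by [5]; see [12] for the convention $m_i(\emptyset)=0$. Lemma 4 covers dispersed instances.

For a concentrated instance, use the tolerances (2) and the bonuses $b_j=2\eta\sigma_j$. Apply Lemma 5 and Lemma 6. Then apply Lemma 7 with $T'=T_0\cup T_W$ and $L_w=\emptyset$. Condition (a) holds because every typical agent has $v_j(G_j)\le(\zeta+\sigma)n$.

Let $A=N_0\setminus(I\cup W)$, $S=T_0\cup T_W\cup T_I$ and $R=M\setminus S$. Then $n_A\ge n/2$. Since $\sum_{j\in N_0}(v_j-p)=0$,
$$\frac1{n_A}\sum_{j\in A}v_j(R)=n-p(S)+\frac1{n_A}\sum_{w\in I\cup W}(v_w-p)(S)\ \ge\ n-p(S)-2D(S)-2\sum_{w\in W}\sigma_w .$$
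Combining this with (1), (4) and item 3 of Lemma 6, the left side of (5) is at least
$$\Big(\frac1{5000}-2\eta-10^{-5}\Big)\Phi\ \ge\ 144\sigma\Phi .$$
So Lemma 8 applies with $\beta=1/2$ and allocates all of $R$.

The agents of $W$ have $cn$ witnesses by item 2 of Lemma 6. Every other agent $j$ receives at least $\min\{1,\,1+2\eta\sigma_j-a_j\}$, so she has $cn$ witnesses by item 1. ∎

The *truncated proportional share* $\mathrm{TPS}_i$ is the largest $t$ with $\frac1n\sum_g\min\{v_i(g),t\}=t$. It is at least the maximin share [2].

**Corollary 10.** *Every additive instance has an allocation in which, for every agent $i$, at least $\lceil cn\rceil$ other agents $j$ satisfy $v_i(X_i)+m_i(X_j)\ge\mathrm{TPS}_i$.*

*Proof.* If all the shares are zero, there is nothing to prove. Otherwise, give each agent with a positive share the valuation $\min\{v_i(g),\mathrm{TPS}_i\}/\mathrm{TPS}_i$, which is normalized and 1-bounded. Give each other agent a copy of one of these valuations, and apply Theorem 9. ∎

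## 7 The Optimal Fraction for Small Goods

### 7.1 A $1/e-\varepsilon$ fraction is achievable

With small goods, almost every bundle can be built as a potential witness. We scatter most of the goods at random, and let each agent decline those that she values noticeably below their price. The resulting gain pays for a bonus large enough that only about $n$ goods can disqualify a bundle in her eyes. These goods miss about $n/e$ of the bundles.

**Theorem 11.** *For every $\varepsilon>0$ there are $\theta>0$ and $n_0$ such that every $\theta$-bounded instance with $n\ge n_0$ has an allocation giving each agent at least $(1/e-\varepsilon)n$ witnesses.*

*Proof.* It suffices to obtain $(1/e-4\varepsilon)n$ witnesses for $\varepsilon\le1/10$. Set $\mu=\varepsilon$, and choose
$$\varepsilon\gg\eta\gg\lambda\gg\sigma\gg\delta\gg\theta\gg1/n,$$
where each quantity is sufficiently small in terms of the preceding ones. By Lemma 4, we may assume that the instance is concentrated. Apply Lemma 5 with $a_j=\theta$. Since $\sigma_j/20\ge\theta$, every outlier receives at least 1.

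**Step 1: sorting the goods.** Call $g$ *ordinary* if $d(g)\le\Phi p(g)/(\eta n)$. The other goods have total price at most $\eta n$.

Let $Q$ consist of the cheapest goods, taken until their total price first reaches $\varepsilon n$. Let $p_Q$ be the highest price in $Q$, and give each typical agent the tolerance $a_j=p_Q+\eta\sigma_j$. Every good of $G_j\cap Q$ is then deviant for $j$. The goods deviant for $j$ have total price, and total value to $j$, at most $\theta n/\eta$.

Let $F$ consist of the cheapest ordinary goods outside $Q\cup T_0$, with total price in $[5\lambda n,6\lambda n]$. Then $d(F)\le6\lambda\Phi/\eta$. Call a typical agent *exceptional* if $d_j(F)>\eta^2n\sigma_j$. We have
$$\sum_{j\text{ exceptional}}\sigma_j\le d(F)/\eta^2\le\eta\Phi .\tag{6}$$
Every other typical agent has at most $\eta n$ deviant goods in $F$.

**Step 2: bonuses and traders.** For a typical agent $j$, let $L_j=\{g:p(g)-v_j(g)>\eta\sigma_j\}$ and
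$$b_j=\eta\sigma_j+\frac{\ell_j}{(1+\varepsilon)n}+\sigma_j\cdot\mathbf 1[j\text{ is exceptional}].$$
For a trader, $\ell_j=(p-v_j)(L_j)$. Serve the traders by Lemma 7, with $T'=T_0\cup F$ and bonuses $b_w+\eta\sigma_w\le2\sigma_w$. Condition (b) holds because the non-deviant goods of $Q\setminus T_0$ are worth at least $\varepsilon n/2$ to $w$.

Let $N_1=N_0\setminus I$, $T=T_0\cup T_I$ and $M_1=M\setminus T$. The *bulk* $K$ consists of the ordinary goods in $M_1\setminus(Q\cup F)$. For $j\in N_1$, define $b_j$ using $\ell_j=(p-v_j)(L_j\cap K)$. Again $b_j+\eta\sigma_j\le2\sigma_j$.

Call $g$ *bad* for a typical agent $j$ if $p(g)-v_j(g)>b_j$. By the definition of $b_j$, at most $(1+\varepsilon)n$ bulk goods are bad for $j$.

**Step 3: scattering the bulk.** Choose a uniformly random set $C\subseteq N_1$ of $\lfloor p(K)/(1-\lambda)\rfloor$ *candidates*, and let $A=N_1\setminus C$. Then $|C|\ge(1-2\varepsilon)n$ and $n_A\ge\varepsilon n/2$.

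Offer each bulk good independently to a uniformly random candidate $j$, who keeps it unless it lies in $L_j$. Let $Y_j$ be the set she keeps. She *fails* if
$$\mathrm{err}_j:=|p(Y_j)-(1-\lambda)|+d_j(Y_j)>\lambda .$$

Condition on $C$. The price offered to $j$ has mean within $2/n$ of $1-\lambda$ and variance at most $\theta$. She declines an expected price of at most $2\theta/\eta$, and $\mathbb E\,d_j(Y_j)\le2\sigma_j$. Thus $\mathbb E\,\mathrm{err}_j\le\lambda^3$. Conditioning on one particular good being offered to $j$ adds at most $2\theta$ to this bound. So she fails with probability at most $\lambda$, with or without that conditioning. Summing over the goods and the candidates gives
$$\mathbb E\sum_{j\text{ fails}}\Big(d_j(Y_j)+\frac{8\sigma_j}{\varepsilon}\Big)\le\lambda\Big(2+\frac8\varepsilon\Big)\Phi\le\eta\Phi .\tag{7}$$

With high probability, both of the following hold.

* **(E1)** At most $\lambda n$ candidates fail.
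* **(E2)** For every typical $j$, at least $(1/e-3\varepsilon)n$ candidates are offered no good that is bad for $j$.

For (E1), it suffices that $\sum_j\mathrm{err}_j\le\lambda^2n$. The sum of the first terms of $\mathrm{err}_j$ changes by at most $2p(g)$ when $g$ moves, so McDiarmid's inequality applies. The sum of the second terms is a sum of independent $[0,1]$ variables, one per good, so a Chernoff bound applies.

For (E2), the expected number of such candidates is at least $|C|(1-1/|C|)^{(1+\varepsilon)n}\ge(1/e-2.5\varepsilon)n$. This number depends on at most $2n$ offers, each of which changes it by at most 1. McDiarmid's inequality and a union bound give (E2).

**Step 4: finishing the candidates' bundles.** Assume (E1). The failed candidates return their goods. Let $Y'_j=\emptyset$ for them, and $Y'_j=Y_j$ for the others, whose values lie in $[1-2\lambda,1]$.

Go through $F$ by non-increasing price. A candidate who did not fail is *open* for $g$ if her current value plus $p(g)$ is less than $1+b_j$. If at least $\eta n$ candidates are open, give $g$ to the open candidate with the smallest $d_j(g)$. Since $g$ is ordinary, she has
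$$d_j(g)\le d(g)/\eta\le p(g)/10 .$$
If fewer are open, stop and set $p^*=p(g)$. Note that $p^*\ge p_Q$. Each candidate receives a price of at most $3\lambda$, so we stop before $F$ is exhausted.

Next, *top up* each candidate who failed or was open when we stopped. Give her unused ordinary goods of $Q$ with $d_j(g)\le(4\sigma_j/\varepsilon)p(g)$, until her value is at least $1+b_j-p^*$.

Let $Y_j^+$ be the set of all goods that $j$ receives in this step. Then $p(Y_j^+)\le2$ if she failed, and $p(Y_j^+)\le3\lambda$ otherwise. The total is at most $5\lambda n$. The restriction on $d_j$ excludes goods of total price at most $\varepsilon n/4$. Also $p(T)\le 3\kappa n$, and the non-ordinary goods have price at most $\eta n$. So suitable goods of $Q$ are always available.

Each good $g$ was added while the current value plus $p(g)$ was less than $1+b_j$. Apply this to the last good added, or use $v_j(Y'_j)\le1$ if there is none. The final bundle $X_j=Y'_j\cup Y_j^+$ then satisfies
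$$p(X_j)\le1+b_j+d_j(Y_j^+)-(v_j-p)(Y'_j).\tag{8}$$
Moreover,
$$\sum_{j\in C}d_j(Y_j^+)\le\frac{d(F)}\eta+\frac{12\lambda\Phi}\varepsilon+\frac8\varepsilon\sum_{j\text{ fails}}\sigma_j .\tag{9}$$

**Step 5: serving the remaining agents.** Let $R$ be the set of unallocated goods, and let $R_0=M_1\setminus K$. The unallocated bulk has price at most $p(K)-(1-2\lambda)(|C|-\lambda n)\le3\lambda n$. So the symmetric difference $R\triangle R_0$ consists of ordinary goods of total price at most $8\lambda n$, and $d(R\triangle R_0)\le8\lambda\Phi/\eta$.

We apply Lemma 8 to $A$ and $R$, with $\beta=\varepsilon/2$ and bonuses $b_j+\eta\sigma_j$. Since $p(R\setminus Q)\le(\eta+9\lambda)n$, we have $v_j(G_j\cap R)\le2\eta n\le n_A/20$.

It remains to check (5). Write $v_j(R)=p(R)+(v_j-p)(R)$. By (8), (9) and the bound on $d(R\triangle R_0)$, the left side of (5) is at least $Z-2\eta\Phi$, where
$$\begin{aligned}Z={}&p(M_1)-\sum_{j\in N_1}(1+b_j)+\sum_{j\in C}(v_j-p)(Y_j)\\&+\frac1{n_A}\sum_{j\in A}(v_j-p)(R_0)-\sum_{j\text{ fails}}\Big(d_j(Y_j)+\frac{8\sigma_j}\varepsilon\Big).\end{aligned}$$

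The variable $Z$ is defined for every outcome of Step 3, and we compute its unconditional mean. The agent to whom a given bulk good is offered is uniform in $N_1$, and so is a random member of $A$. Hence the sums over $C$ and $A$ together have mean
$$\frac1{|N_1|}\sum_{j\in N_1}\big((v_j-p)(M_1)+\ell_j\big)\ \ge\ -2D(T)+\frac1n\sum_{j\in N_1}\ell_j .$$
Here we used $\sum_{j\in N_1}(v_j-p)(M_1)=\sum_{w\in I}(v_w-p)(T)$.

These $\ell_j$ terms pay for the corresponding part of the bonuses in $N_1$, and (4) does the same for the traders. Using (1), (4), (6) and (7),
$$\mathbb E Z\ \ge\ \frac{\varepsilon^2\Phi}{5000}-2\eta\Phi-\eta\Phi-3d(F)-\eta\Phi\ \ge\ \Big(\frac{\varepsilon^2}{5000}-5\eta\Big)\Phi .$$

The random terms of $Z$ have total absolute value at most $3n\Phi$. So $Z\ge\mathbb EZ-\eta\Phi$ with probability at least $\eta/(7n)$. This event, (E1) and (E2) therefore hold together with probability at least $\eta/(8n)$. For such an outcome, the left side of (5) is at least $(\varepsilon^2/5000-8\eta)\Phi\ge36\sigma\Phi/\beta^2$, and Lemma 8 allocates $R$.

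**Step 6: counting witnesses.** Every typical agent $j$ now has $v_j(X_j)\ge1+b_j-p^*$. All but $(\lambda+\eta)n$ candidates neither failed nor were topped up. Their bundles are nonempty and contain only goods of price at least $p^*$. If such a bundle has no good that is bad for $j$, then all its goods are worth at least $p^*-b_j$ to $j$. Its owner is then a witness for $j$, unless the owner is $j$ herself.

If $j$ is not exceptional, at most $\eta n$ goods of $F$ are bad for her. By (E2), she has at least $(1/e-3\varepsilon-\lambda-2\eta)n-1\ge(1/e-4\varepsilon)n$ witnesses.

If $j$ is exceptional, then $b_j\ge\sigma_j$. By Observation 3, at most $n/2$ goods are bad for her. She has at least $|C|-(\lambda+\eta)n-n/2-1\ge(1/2-3\varepsilon)n$ witnesses. ∎

### 7.2 A $1/e+\varepsilon$ fraction is not achievable

**Theorem 12.** *For all $\varepsilon,\theta>0$ and all sufficiently large $n$, there is a $\theta$-bounded instance in which every allocation leaves some agent with fewer than $(1/e+\varepsilon)n$ witnesses.*

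*Proof.* Choose an integer $s\ge1/\theta$ and $\eta\in(0,1)$ such that $\big(\frac{s}{s+1-\eta}\big)^s<1/e+\varepsilon/2$. Take $m=\lfloor(s+1-\eta)n\rfloor$ goods. Each agent $i$ independently draws a uniformly random set $V_i$ of $sn+1$ goods. She values each of these at $n/(sn+1)\le\theta$, and all other goods at zero. She therefore needs $s+1$ goods of $V_i$ to reach her share.

Suppose that an allocation gives everyone $(1/e+\varepsilon)n$ witnesses. Then every bundle has at least $s$ goods, so at least $\eta n$ agents have exactly $s$. For each such agent $i$, the bundle of every witness lies inside $V_i$.

Fix a partition into $n$ bundles of size at least $s$, and fix an agent $i$. Suppose first that each good enters $V_i$ independently with probability $(sn+1)/m$. Then the bundles lie inside $V_i$ independently, each with probability at most $1/e+\varepsilon/2$. By Hoeffding's inequality, $(1/e+\varepsilon)n$ of them do so with probability at most $e^{-\varepsilon^2n/2}$. Conditioning on $|V_i|=sn+1$, which is the most likely size, multiplies this bound by at most $m+1$.

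Take a union bound over the partitions and over the sets of at least $\eta n$ agents. The probability that the supposed allocation exists is at most
$$n^m\,2^n\big((m+1)e^{-\varepsilon^2n/2}\big)^{\eta n}=\exp\big(O(n\log n)-\eta\varepsilon^2n^2/2\big),$$
which is less than 1 for large $n$. ∎

## 8 Running Time

Assume that the values are rational, that $\varepsilon$ is fixed, and that the constants are replaced by suitable rationals.

Lemma 1 is a minimum-cost bipartite matching, and Lemma 2 adds one fractional knapsack computation. Lemma 4 uses at most $n$ rounds, each consisting of a matching computation and an enumeration of sets of constant size. Lemmas 5 and 7 make at most $n$ calls to the rounding lemmas. Lemma 8 tries at most $n$ cyclic shifts. For small $n$, we use the polynomial-time algorithm of [12].

The random choices in Lemma 6 succeed with high probability. Those in Theorem 11 succeed with probability at least $\eta/(8n)$. In both cases success can be checked in polynomial time, and we repeat until it occurs. Hence the allocations of Theorem 9, Corollary 10 and Theorem 11 are found in expected polynomial time, and the output is always correct.

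## 9 Conclusion

When no good exceeds a proportional share, the single witness required by PROPm can be replaced by a constant fraction of the agents. For small goods and many agents, the optimal fraction is $1/e$.

We have not determined the optimal fraction for all 1-bounded instances. Our bounds place it between a very small constant and $1/e$, and we know of no family of instances that pushes it below $1/e$ as $n$ grows. It would also be interesting to know whether linearly many witnesses can be guaranteed together with EF1.
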